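# How Good Is a Retrieval Function That Interleaving Cannot Beat?

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaving compares two retrieval functions by merging their rankings and recording clicks. This paper asks what it certifies about a possibly randomized function that no independently drawn challenger beats by more than a vanishing margin. Quality is the probability that a user finds a relevant link before giving up. Users read from the top, click only on relevant links, and click at least once if they see one. Rankings have at least four links, and the collection may be arbitrarily large.

In this model, Joachims' original experiment guarantees exactly 1/4 of the optimal quality. The best possible guarantee is exactly 1/3 among all methods that use a bounded score, treat rankings and links symmetrically, and show the top $j$ links of both rankings within the first $2j$ positions. It is exactly 7/16 if, in addition, each link serves at most one search intent, patience is independent of intent, and users click on the first relevant link they see. Small changes to the original experiment attain both optima.

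## 1 Introduction

Joachims [8] proposed comparing two retrieval functions on a single combined ranking. His experiment is blind, and it at most doubles the number of links a user has to read. He showed that, under two assumptions, its outcome agrees with relevance judgments on the part of the rankings that the user saw. He named the learning of retrieval functions as the long-term aim.

Suppose that this aim is pursued to its end, so that no challenger beats the deployed function by a noticeable margin. How good must that function be when it is shown alone? Could another way of merging and scoring certify more?

Some loss is to be expected, since a user who reads $l$ combined links may see only $l/2$ links of each ranking. This paper shows that the worst-case loss exceeds this factor of two for every method, and determines it exactly.

| Users | Joachims' experiment | Best admissible method |
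|---|---|---|
| Top-down readers (Assumption 1) | exactly 1/4 | exactly 1/3 |
| Also disjoint intents, independent patience, first relevant link clicked (Assumption 2) | between 1/4 and 7/16 | exactly 7/16 |

*Table 1: Guaranteed fraction of the optimal success rate, for rankings of length at least four. Section 3 defines the guarantee, and Section 4 defines admissibility.*

The upper bounds cover every admissible way of turning clicks into a score. They use randomized retrieval functions and large collections. The lower bounds have explicit error terms that depend only on the margin.

## 2 Previous Work

Most analyses of interleaving ask whether a given pair of rankings is ordered correctly. Radlinski et al. [12] found a bias in Joachims' method and introduced team-draft interleaving. Hofmann et al. [4] and Radlinski and Craswell [10] formulated correctness requirements and designed methods around them. Oosterhuis and de Rijke [9] showed by example that three established methods can prefer the ranking with the lower clickthrough rate. Recent work treats trust bias [13] and sign-preserving designs under choice models [1]. The present paper instead bounds the quality of the eventual winner, and optimizes this bound over methods.

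Learning from interleaved comparisons was formalized as a dueling bandit problem by Yue and Joachims [15]. A randomized function that loses to no challenger is a von Neumann winner in the sense of Dudík et al. [3]. The quality measure used here is the complement of abandonment, as in [11].

The closest work concerns the ranking duel of Immorlica et al. [5]. There, a user wants one page, and the player who ranks it higher wins. Section 5.2 uses their representation of strategies by doubly stochastic matrices. Dehghani et al. [2] introduced the price of competition, which is the analogue of the guarantee studied here. They showed that minimax strategies achieve 0.612 of the optimum for linear valuations with at least ten pages, and 1/4 for general valuations. The duel has no combined ranking, no limit on patience and no choice of score, and its 1/4 is unrelated to the one in Table 1. As a by-product, Lemma 2 raises that bound to 3/4 for decreasing valuations.

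Users with a set of acceptable links and a depth limit appear in the study of competing search engines by Kempe and Lucier [6]. The charging argument for Theorem 1 follows the pattern of Vetta's analysis of utility games [14].

## 3 What an Unbeaten Retrieval Function Can Hide

Fix a query and a list length $K\ge4$. A *ranking* $A=(a_1,\dots,a_K)$ consists of distinct links from a finite collection. Write $r_A(d)$ for the rank of link $d$, with $r_A(d)=\infty$ if it is absent. The collection contains at least $K$ links that are relevant to nobody.

A *population* is a distribution over finitely many user types. The user is drawn independently of all other randomness.

**Assumption 1** *Each user has a set of relevant links and a patience $l\ge1$. The user clicks only on relevant links in the first $l$ displayed positions, and clicks on at least one if there is one.*

A ranking *satisfies* a user if it has a relevant link at a rank of at most $l$. A *retrieval function* $X$ is a distribution over rankings. Its *success rate* $U(X)$ is the probability that it satisfies the user, and $U^*$ is the maximum success rate. The experiment of [8] is as follows.

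**Experiment Setup 1 (Balanced Interleaving)**
*A fair coin selects $A$ or $B$ as the starter. The rankings take turns offering their next link. A link that has already been displayed is dropped, and the turn passes. Let $d$ be the lowest clicked link and $k=\min\{r_A(d),r_B(d)\}$. Of the $c$ clicks, let $c_a$ and $c_b$ be the numbers in the top $k$ of $A$ and of $B$. The score for $A$ is either $(c_a-c_b)/c$ or $\operatorname{sign}(c_a-c_b)$. Without clicks it is zero.*

The two scores correspond to the t-test and the sign test in [8].

For any method of comparison, let $s(B,X)$ be the expected score of ranking $B$ against a draw from $X$. Call $X$ *$\eta$-unbeaten* if
$$s(B,X)\le\eta\quad\text{for every ranking }B .$$
Thus a challenger may know the population and the distribution $X$, but not the draw from $X$. For antisymmetric scores, the minimax theorem shows that a $0$-unbeaten function exists.

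The *guarantee* of a method on a class of populations is the supremum of all $\rho$ with the following property. For every $\epsilon>0$ there is an $\eta>0$ such that
$$U(X)\ge\rho\,U^*-\epsilon$$
for every collection, every population in the class, and every $\eta$-unbeaten $X$. The margin $\eta$ is needed because a fixed amount of traffic cannot resolve arbitrarily small advantages.

To see what can go wrong in Setup 1, consider the population in Table 2.

| Share of users | Relevant links | Patience |
|---|---|---|
| 1/2 | $y$ | 1 |
| 1/4 | $z$ | 2 |
| 1/4 | a set $H$ of $N$ further links | 4 |

*Table 2: A population with $U^*=1$. Each user clicks only on the first relevant link seen.*

A ranking that begins with $y$, $z$ and a link from $H$ satisfies everybody. Let $X$ show a uniformly random link from $H$, followed by distinct random links from a pool of $N\ge K$ irrelevant ones. Then $U(X)=1/4$.

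A fixed challenger $B$ shares a link with $X$ with probability at most $K^2/N$. If it shares none, there are four cases.

- If $b_1=y$, it wins the first group when it starts and always loses the third. Its expected score is $0$.
- If $b_1=z$, it wins the second group and loses the third. Its expected score is $0$.
- If $b_1\in H$, the third group goes to the starter and nobody else clicks. Its expected score is $0$.
- Otherwise its expected score is $-1/4$.

So $X$ is $(K^2/N)$-unbeaten. Letting $N$ grow shows that the guarantee of Setup 1 is at most $1/4$.

## 4 Experiments with Better Guarantees

Which alternatives should be allowed? Let a *method* be any randomized procedure that takes two rankings, displays at most $2K$ links, and computes a score from the rankings, its own random choices and the clicked positions. Links may be repeated. The method is *admissible* if it meets three conditions. The first two are modeled on design criteria in [8].

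**Blindness:** Renaming the links renames the display and leaves the score unchanged. Exchanging the two rankings leaves the display unchanged and negates the score. Both statements refer to the joint distribution of the display and the scoring of clicks.

**Usability:** For every $j\le K$, the first $2j$ positions contain the top $j$ links of both rankings.

**Bounded Score:** The score lies in $[-1,1]$.

Setup 1 is admissible, as is team-draft interleaving with any bounded, blind credit rule. Methods that may postpone one ranking for longer are not covered. Some usability condition is necessary for an upper bound. Indeed, showing one ranking at random and giving it a point if anything is clicked yields $s(B,X)=(U(B)-U(X))/2$, which has guarantee 1.

### 4.1 Crediting Only the Starter

In Table 2, the least patient users are heard only half of the time. The following change puts the other users on the same footing.

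**Experiment Setup 2 (Starter Credit)**
*Display the combined ranking of Setup 1. If the starter ranks the topmost clicked link strictly higher than the other ranking does, the starter scores $1$ and the other ranking $-1$. In all other cases the score is zero.*

### 4.2 Keeping Duplicates

When duplicates are dropped, the visibility of a link depends on the overlap between the rankings above it. The second change removes this dependence.

**Experiment Setup 3 (Fixed Positions)**
*A fair coin selects the starter. Its $j$-th link is displayed at position $2j-1$, and the $j$-th link of the other ranking at position $2j$, even if this repeats a link. If $d$ is the topmost clicked link, the score for $A$ is $\operatorname{sign}(r_B(d)-r_A(d))$. Without clicks it is zero.*

Both setups are admissible.

## 5 Theoretical Analysis

This section proves the lower bounds in Table 1.

### 5.1 Arbitrary Top-Down Readers

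**Theorem 1** *Under Assumption 1, every $\eta$-unbeaten retrieval function $X$ satisfies*
$$U(X)\ge\tfrac14U^*-\tfrac34\eta\quad\text{in Setup 1, with either score,}$$
$$U(X)\ge\tfrac13U^*-\tfrac43\eta\quad\text{in Setup 2.}$$

**Proof** Call $\min\{r_A(d),r_B(d)\}$ the *level* of a link $d$. The combined ranking lists links in order of level, and a link at position $u$ has level at most $u$. The $j$-th link of the starter appears by position $2j-1$, and the $j$-th link of the other ranking by position $2j$.

Suppose that $A$ does not satisfy the user, but the user clicks. Every clicked link $d$ has level at most $l$ and $r_A(d)>l$, so $r_B(d)<r_A(d)$. The cutoff $k$ is the largest level of a clicked link. Hence $c_a=0$ and $c_b=c$.

Let $O=(o_1,\dots,o_K)$ be an optimal ranking. Let $B_{\rm odd}$ begin with $o_1,o_3,\dots$ and $B_{\rm even}$ with $o_2,o_4,\dots$, each padded to length $K$. Draw $A$ from $X$, and let $E$ be the event that $O$ satisfies the user while $A$ does not. Then $\Pr(E)\ge U^*-U(X)$. On $E$, some $o_i$ with $i\le l$ is relevant.

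*Setup 1.* Challenge with $B_{\rm odd}$ with probability $2/3$, and with $B_{\rm even}$ otherwise. If $i$ is odd, $o_i$ appears by position $i$ whenever $B_{\rm odd}$ is chosen and starts. If $i$ is even, it does so whenever $B_{\rm even}$ is chosen. Each of these events has probability $1/3$, and on $E$ it gives the challenger a score of $1$. The challenger's score is negative only if $A$ satisfies the user. Therefore
$$\eta\ge\tfrac13\bigl(U^*-U(X)\bigr)-U(X).$$

*Setup 2.* Choose each challenger with probability $1/2$. With probability $1/4$, the one matching the parity of $i$ is chosen and starts. Then $o_i$ appears by position $2\lceil i/2\rceil-1\le i$, so on $E$ the challenger scores $1$. Its score is negative only if $A$ both starts and satisfies the user. Therefore
$$\eta\ge\tfrac14\bigl(U^*-U(X)\bigr)-\tfrac12U(X).$$

Rearranging gives both claims. ∎

Together with Table 2, this shows that the guarantee of Setup 1 is exactly $1/4$.

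### 5.2 A Duel with Position Weights

The bound $7/16$ requires more information about the structure of unbeaten functions. This information comes from an auxiliary game.

There are $n$ items with masses $p_1\ge\dots\ge p_n\ge0$ of total at most 1, and weights $\theta_1\ge\dots\ge\theta_n\ge0$. A strategy is a bijection $f$ from items to ranks. The payoff of $f$ against $f'$ is
$$\sum_i p_i\,\theta_{\min\{f(i),f'(i)\}}\operatorname{sign}\bigl(f'(i)-f(i)\bigr).\tag{1}$$

Fix a random strategy $f'$ against which every $f$ has expected payoff at most $\eta$. Define
$$x_{ij}=\Pr(f'(i)=j),\qquad m_i(j)=p_i\Pr(f'(i)>j).$$
Thus $m_i(j)$ is the mass of item $i$ still unserved after rank $j$. A challenger who puts item $i$ at rank $j$ earns from it
$$\pi_{ij}=\theta_jm_i(j)-\sum_{t<j}\theta_tp_ix_{it}.$$

The best challenger solves an assignment problem of value at most $\eta$. By duality for the assignment problem [7], there are numbers $u_i,v_j$ with $\sum_iu_i+\sum_jv_j\le\eta$ and
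$$\sigma_{ij}:=u_i+v_j-\pi_{ij}\ge0\quad\text{for all }i,j.$$
The matrix $x$ is doubly stochastic, and $\sum_{i,j}x_{ij}\pi_{ij}=0$ because (1) is antisymmetric. So the nonnegative numbers $\eta_i=\sum_jx_{ij}\sigma_{ij}$ satisfy
$$\sum_i\eta_i\le\eta.\tag{2}$$

Fix a rank $k$ with $\theta_k>0$, and let $F_i=\sum_{j\le k}x_{ij}$.

**Lemma 1** *For every item $a$ and every item $b$ with $F_b>0$,*
$$m_a(k)\le p_b+\sqrt{p_a\,(\eta_a+\eta_b/F_b)/\theta_k}\,.$$

For $\eta=0$, the lemma says that an item can enter the top $k$ only if its mass is at least the unserved mass of every item.

**Proof** Define
$$g(j)=m_a(j)-m_b(j),\qquad e(j)=p_ax_{aj}-p_bx_{bj},\qquad y(j)=u_a-u_b+\sum_{t\le j}\theta_te(t).$$
Then $e(j)=g(j-1)-g(j)$, and the definition of $\sigma$ gives
$$\sigma_{bj}-\sigma_{aj}=\theta_jg(j)-y(j-1)=\theta_jg(j-1)-y(j).\tag{3}$$

The product $gy$ is almost nondecreasing. By (3),
$$\begin{aligned}
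g(j)y(j)-g(j-1)y(j-1)&=e(j)\bigl(\theta_jg(j)-y(j-1)\bigr)\\
&=(p_ax_{aj}-p_bx_{bj})(\sigma_{bj}-\sigma_{aj})\\
&\ge-p_ax_{aj}\sigma_{aj}-p_bx_{bj}\sigma_{bj}.
\end{aligned}$$
Since $g(n)=0$, summing over all ranks after $j$ yields
$$g(j)y(j)\le p_a\eta_a+p_b\eta_b\quad\text{for every }j.\tag{4}$$

Put $\Delta=m_a(k)-p_b$ and $\beta=\eta_b/F_b\ge\eta_b$. There is nothing to prove unless $\Delta>0$. By averaging, some $j\le k$ has $\sigma_{bj}\le\beta$. For this $j$, both $g(j-1)$ and $g(j)$ are at least $\Delta$, and (3) gives $y(j)\ge\theta_k\Delta-\beta$. It follows that
$$\Delta(\theta_k\Delta-\beta)\le p_a\eta_a+p_b\beta .$$
This is trivial if the left side is negative, and follows from (4) otherwise. Finally, $\Delta+p_b=m_a(k)\le p_a$, so $\theta_k\Delta^2\le p_a(\eta_a+\beta)$. ∎

**Lemma 2** *Let $V_k=\sum_ip_iF_i$ and $P_q=p_1+\dots+p_q$, where $1\le q\le n$. With $\gamma=k/q$,*
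$$V_k\ge\Bigl(\gamma-\frac{\gamma^2}{4}\Bigr)P_q-\sqrt{2\eta/\theta_k}\,.$$

**Proof** Take $\lambda>0$, set $\mu=1/(4\lambda\theta_k)$, and let
$$\tau=\min_{b:\,F_b>0}\bigl(p_b+\mu\eta_b/F_b\bigr)\ge0.$$
For all $w\ge0$ we have $\sqrt{p_aw/\theta_k}\le\lambda p_a+\mu w$. Applying Lemma 1 to the minimizing $b$ therefore gives
$$m_a(k)\le\tau+\lambda p_a+\mu\eta_a\quad\text{for all }a.\tag{5}$$
Using (2), the definition of $\tau$, and $\sum_bF_b=k=\gamma q$,
$$V_k+\mu\eta\ \ge\ \sum_bF_b\max\{\tau,p_b\}\ \ge\ \sum_{a\le q}\bigl(\gamma\tau+F_a\max\{p_a-\tau,0\}\bigr).\tag{6}$$

Consider one term of the last sum. If $p_a\le\tau$, it is at least $\gamma p_a$. If $p_a>\tau$, then $p_aF_a=p_a-m_a(k)$ and (5) show that it is at least
$$\gamma\tau+\frac{(p_a-\tau)^2}{p_a}-\lambda p_a-\mu\eta_a .$$
Completing the square gives
$$\gamma\tau+\frac{(p_a-\tau)^2}{p_a}=\Bigl(\gamma-\frac{\gamma^2}4\Bigr)p_a+\frac{(p_a-\tau-\gamma p_a/2)^2}{p_a}.$$
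In both cases the term is at least $(\gamma-\gamma^2/4)p_a-\lambda p_a-\mu\eta_a$. Summing in (6), and using (2) and $P_q\le1$,
$$V_k\ge\Bigl(\gamma-\frac{\gamma^2}4\Bigr)P_q-\lambda-\frac{\eta}{2\lambda\theta_k}.$$
Taking the supremum over $\lambda>0$ proves the claim. ∎

The ranking duel of [5] is the case in which all weights equal 1. With $q=k$ and $\eta=0$, Lemma 2 shows that its minimax strategies achieve $3/4$ of the optimum at every cutoff. Every nonnegative decreasing valuation is a nonnegative combination of cutoffs, which gives the by-product mentioned in Section 2.

### 5.3 Disjoint Intents and Independent Patience

The example in Table 2 ties patience to what the user wants. The next assumption excludes this, but leaves the position bias arbitrary and unknown.

**Assumption 2** *Each user has one of finitely many intents, which determines the set of relevant links. These sets are nonempty and pairwise disjoint. Patience is independent of intent. A user who sees a relevant link clicks on the first one, and possibly on later ones.*

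Known-item search is the case of one link per intent.

**Theorem 2** *Under Assumptions 1 and 2, every retrieval function $X$ that is $\eta$-unbeaten in Setup 3 satisfies*
$$U(X)\ge\tfrac7{16}U^*-4\sqrt\eta .$$

**Proof** Let $L$ be the patience of a random user, and let $G(l)=\Pr(L\ge l)$. Take as items the intents, with their probabilities as masses, together with $2K$ dummy items of mass zero. Set
$$\theta_j=\tfrac12\bigl(G(2j-1)+G(2j)\bigr)\ \text{ for }j\le K,\qquad\theta_j=0\ \text{ for }j>K.$$

A ranking $A$ defines a strategy $f_A$ as follows. Each intent that $A$ serves receives the first rank at which it is served. The other ranks up to $K$ go to dummies, and all remaining items receive ranks beyond $K$. Conversely, the first $K$ ranks of any strategy can be realized by a ranking, using irrelevant links for the dummies.

Suppose that $f_B(i)=j<f_A(i)$ and $j\le K$. For a user with intent $i$, the first relevant link in the display is $b_j$. It is at position $2j-1$ or $2j$ with equal probability, so $B$ has expected score $\theta_j$. If $f_B(i)=f_A(i)\le K$, the coin makes the expected score zero. If both ranks exceed $K$, there is no click. The expected score of $B$ against $A$ is therefore (1), and Lemma 2 applies to $X$.

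Consider the users with a given patience $l$, and let $k=\min\{\lceil l/2\rceil,K\}$. The function $X$ satisfies at least a fraction $V_k$ of them. No ranking satisfies more than $P_{2k}$, since $\min\{l,K\}\le2k$. Moreover, $2k-1\le l$ gives $\theta_k\ge G(l)/2$. Lemma 2 with $q=2k$ now yields
$$V_k\ge\tfrac7{16}P_{2k}-2\sqrt{\eta/G(l)} .$$
Averaging over $l$ proves the theorem, because
$$\sum_{l:\,G(l)>0}\frac{G(l)-G(l+1)}{\sqrt{G(l)}}\le2\sum_l\Bigl(\sqrt{G(l)}-\sqrt{G(l+1)}\Bigr)=2.\qquad∎$$

If all users have the same known even patience $l\le2K$, duplicates need not be displayed. One can use the combined ranking of Setup 1 with the score of Setup 3, counting a click only if its level is at most $l/2$. The expected score is then (1) with $\theta_j=1$ for $j\le l/2$ and $\theta_j=0$ afterwards. Lemma 2 gives $U(X)\ge\frac7{16}U^*-\sqrt{2\eta}$.

## 6 Limits for All Admissible Methods

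This section constructs populations that match the constants $1/3$ and $7/16$ against an arbitrary admissible method.

### 6.1 Populations

All users below have even patience and click only on the first relevant link they see. For such a user, let $f_A$ be the first rank at which $A$ has a relevant link, or $\infty$ if there is none.

**Lemma 3** *For every admissible method there are numbers $\theta_1,\dots,\theta_K\in[-1,1]$ with the following property. Let $A$ and $B$ have no link in common, let the user have patience $2k$ with $k\le K$, and put $j=\min\{f_A,f_B\}$. The expected score of $B$ is $\theta_j\operatorname{sign}(f_A-f_B)$ if $j\le k$, and zero otherwise.*

**Proof** By usability and induction on $t$, positions $2t-1$ and $2t$ hold $a_t$ and $b_t$ in some order. The clicked position is thus determined by these orders and by $f_A$, $f_B$ and $k$.

Any two pairs of disjoint rankings differ by a renaming. By blindness, the expected score depends only on $(f_A,f_B,k)$, and it changes sign when $f_A$ and $f_B$ are exchanged. In particular, it vanishes if $f_A=f_B$.

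If $j>k$, the user does not click, just as for $f_A=f_B=\infty$, so the expected score is zero. If $f_B=j\le k$ and $f_A>j$, the user clicks on $b_j$ alone, whatever the values of $f_A$ and $k$. Define $\theta_j$ as the expected score in that case. ∎

These weights need not be positive or decreasing.

In each construction, the irrelevant links of $X$ are drawn without replacement from a pool of size $N\ge K$. Each relevant link is drawn uniformly from a set of $N$ links that are relevant to the same users. A fixed challenger thus shares a link with $X$ with probability at most $K^2/N$.

Call the value obtained by applying the formula of Lemma 3 to all draws, disjoint or not, the *ideal score*. It differs from $s(B,X)$ by at most $2K^2/N$. The values $U(X)$ and $U^*$ will not depend on $N$. Consequently, **if no challenger has a positive ideal score, the guarantee is at most $U(X)/U^*$.**

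One case can be settled at once. Suppose that $\theta_1<0$. Let all users have patience 2 and want the same single link, and let $X$ show only irrelevant links. Every ideal score is $\theta_1$ or $0$, while $U(X)=0$ and $U^*=1$. This population satisfies both assumptions, so the guarantee is zero. From now on, let $\theta_1\ge0$.

### 6.2 Can Any Method Guarantee More Than 1/3?

**Theorem 3** *Under Assumption 1, every admissible method has guarantee at most $1/3$.*

**Proof** Take three equally large groups of users. The first wants a link $z$ and the second a link $z'$, both with patience 2. The third has patience 4 and accepts any link from a set $H$ of $N$ further links. A ranking that begins with $z$, $z'$ and a link from $H$ shows that $U^*=1$.

Let $X$ show a random link from $H$ followed by irrelevant links, so that $U(X)=1/3$. By Lemma 3, the ideal score of $B$ depends only on $b_1$. It is $\theta_1/3-\theta_1/3=0$ if $b_1\in\{z,z'\}$, it is $0$ if $b_1\in H$, and it is $-\theta_1/3\le0$ otherwise. ∎

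Hence Setup 2 is optimal under Assumption 1.

### 6.3 Can Any Method Guarantee More Than 7/16?

**Theorem 4** *Under Assumptions 1 and 2, every admissible method has guarantee at most $7/16$. If $h\ge1$, $4h\le K$ and $\theta_1,\dots,\theta_{2h}\ge0$, this bound already holds for populations in which every user has patience $4h$.*

The condition on the weights says that, for disjoint rankings, a lone click does not count on average against the ranking that supplied the link. For such methods, the loss is not confined to impatient users.

**Proof** Give every intent $N$ links. Write $p_i$ for its probability and $f_B(i)$, $f_X(i)$ for the first ranks that serve it. If all users have patience $2k$, the ideal score of $B$ is $\sum_{j\le k}\theta_j(W_j-D_j)$, where
$$W_j=\sum_{i:\,f_B(i)=j}p_i\Pr(f_X(i)>j),\qquad D_j=\sum_{i:\,f_B(i)>j}p_i\Pr(f_X(i)=j).$$
The sum $W_j$ has at most one term, and the sum $D_j$ omits at most $j$ intents.

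*Nonnegative weights.* Let $\theta_1,\dots,\theta_{2h}\ge0$, and let all users have patience $4h$. Take $4h$ popular intents of mass 4 and $M$ other intents of mass 3, measuring mass in units of $1/(16h+3M)$. Put $T=3h+M$. The function $X$ fills its ranks in three stages.

1. Ranks $1,\dots,h$ serve a uniformly random sequence of distinct popular intents.
2. Ranks $h+1,\dots,2h$ serve a uniformly random sequence of distinct intents among the $T$ that remain.
3. All further ranks hold irrelevant links.

Let $j\le h$. After rank $j$, a popular intent has unserved mass $4-j/h$, and every other intent has unserved mass $3\le4-j/h$. Each popular intent has $p_i\Pr(f_X(i)=j)=1/h$. Therefore
$$W_j\le4-\frac jh=\frac{4h-j}{h}\le D_j .$$

Now let $j=h+r$ with $1\le r\le h$. Every intent, popular or not, has unserved mass $3(1-r/T)$ after rank $j$, and has $p_i\Pr(f_X(i)=j)=3/T$. There are $T+h$ intents in all, so
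$$W_j\le3\Bigl(1-\frac rT\Bigr)=(T+h-j)\,\frac3T\le D_j .$$

Thus no challenger has a positive ideal score. The optimal ranking serves all popular intents, which have total mass $16h$. The function $X$ serves mass $4h$ in the first stage and expected mass $h(3+3h/T)$ in the second. Hence
$$\frac{U(X)}{U^*}=\frac7{16}+\frac{3h}{16\,T}.$$
The guarantee is at most this ratio for every $M$, and so it is at most $7/16$. This proves the second claim. With $h=1$, it proves the first claim whenever $\theta_2\ge0$.

*The case $\theta_1\ge0>\theta_2$.* Take four equally likely intents and patience 4. Let $X$ serve one uniformly random intent at rank 1 and show irrelevant links afterwards. Then $W_1\le3/16\le D_1$ and $D_2=0\le W_2$, so no ideal score is positive. Here $U(X)/U^*=1/4$. ∎

Hence Setup 3 is optimal under Assumptions 1 and 2.

## 7 Conclusions and Future Work

This paper determined how much an admissible interleaving experiment can certify about a retrieval function that survives all independent challenges. For top-down readers who click only on relevant links, Joachims' experiment certifies one quarter of the optimal success rate. A change in scoring raises this to one third, and no admissible method does better. Under Assumption 2 the limit is $7/16$, and one experiment attains it for every distribution of patience.

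Several questions remain. The exact guarantee of Setup 1 under Assumption 2 is not determined here, because dropping duplicates breaks the reduction to the weighted duel. The upper bounds carry over to any larger class of users, but the lower bounds have not been shown for users who click on irrelevant links. Setup 2 discards some clicks and Setup 3 may repeat links, and the practical cost of these changes would have to be measured.

Finally, the guarantee rises to 1 if the usability condition is removed. It would be useful to know how it grows as the factor of two in that condition is relaxed.
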